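# EXACT MINIMAX RATES FOR VARIABLE SELECTION WITH A GIBBS POSTERIOR IN HIGH-DIMENSIONAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

A Gibbs posterior selects a linear decision rule from $K\ge n$ candidate variables without a probability model for the $n$ observations. For rules whose ordered coefficients have $\ell_1$ tails of order $r^{-m}$, Jiang and Tanner (2008) obtained an excess risk of about $n^{-m/(2m+1)}$, using a prior tuned to $m$. We show that this exponent is exact for their prior, but is not optimal for any $m$. Under the same conditions on the data, and with $\ell=(\log K)/n$, the minimax rate is $\sqrt\ell$ for $m>1/2$, $\sqrt\ell\,\log(1/\ell)$ for $m=1/2$, and $\ell^{(2m+1)/(2m+3)}$ for $m<1/2$. One Gibbs posterior, with a multiscale prior, attains all these rates at any fixed temperature. More generally, we find the minimax risk, up to universal constants, under an arbitrary bound on the coefficient tails.

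**1. Introduction.** We wish to predict a response $y\in\{0,1\}$ from a vector $x=(x_1,\tilde x)$ of $K$ candidate variables, given an i.i.d. sample $D^n=(y^{(i)},x^{(i)})_1^n$ with $n\le K$. The decision rules are linear,
$$A_\beta(x)=I[x^T\beta>0],\qquad \beta=(\beta_1,\tilde\beta)\in\Omega=\{\pm1\}\times\mathbb R^{K-1},$$
and no model is assumed for $y$ given $x$.

Jiang and Tanner (2008) proposed to draw $\beta$ from a Gibbs posterior with a variable selection prior. They assumed that the variables are bounded and that $x_1$ has a bounded density given $\tilde x$. Their Propositions 2 and 3 bound the excess risk over the best rule in each of six sparse sets. Write $\tilde\beta_{(j)}$ for the $j$th largest coefficient in absolute value, and
$$t_r(\beta)=\sum_{j>r}|\tilde\beta_{(j)}|.$$
For the "polynomially sparse" set, where $t_r(\beta)$ is at most of order $r^{-m}$, their rate is $n^{-m/(2m+1)+\xi}$ for any $\xi>0$.

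Later work has settled the case of exact sparsity. With $v$ nonzero coefficients, Chen and Lee (2018) obtain the rate $\sqrt{v\log K/n}$ for best subset selection, and Abramovich and Grinshtein (2019) identify the minimax rate $\sqrt{v\log(eK/v)/n}$. Li, Jiang and Tanner (2013) give oracle inequalities for model selection with a Gibbs posterior. Faster rates under additional low-noise conditions, which are not assumed here, can be found in Catoni (2007) and Syring and Martin (2023).

*A problem with using one model size.* Applied to a polynomially sparse rule, bounds for exact sparsity balance a truncation error $r^{-m}$ against an estimation error of about $\sqrt{r/n}$. This returns the exponent $m/(2m+1)$. Sampling the small coefficients, instead of dropping them, reduces the first error to $r^{-m-1/2}$. This device underlies the margin bound in Theorem 2 of Koltchinskii and Panchenko (2005). In the present setting it leads to the exponent $(2m+1)/(4m+4)$, the best that we can extract from earlier work.

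Both calculations charge the full price $\sqrt{r/n}$ for $r$ coefficients. Small coefficients, however, affect the decision only on a set of small probability, and they should cost less. Accounting for this at every model size gives the following exponents of $1/n$.

| Tail decay | Jiang and Tanner | Sampling at one size | This paper (minimax) |
|---|---|---|---|
| $\ell_1$ ball ($m=0$) | none | $1/4$ | $1/3$ |
| $m=1/2$ | $1/4$ | $1/3$ | $1/2$ |
| $m=1$ | $1/3$ | $3/8$ | $1/2$ |
| general $m$ | $\frac{m}{2m+1}$ | $\frac{2m+1}{4m+4}$ | $\min\{\frac12,\frac{2m+1}{2m+3}\}$ |

Our upper and lower bounds also agree in their logarithmic factors. They do so for all six sparse sets, and for every set defined by a bound on the sequence $t_r(\beta)$.

Several ingredients are borrowed. Random sparsification is due to Maurey [see Pisier (1981)] and was brought to classification by Schapire, Freund, Bartlett and Lee (1998). We use it in the form of Koltchinskii and Panchenko (2005), who keep the large coefficients. Our complexity measure resembles the blockwise square root penalty of Tsybakov and van de Geer (2005) for wavelet expansions of a decision boundary. Audibert and Bousquet (2007) combined chaining with PAC-Bayesian bounds. The exponent $1/3$ is known for maximum $\ell_1$-margin classifiers with Gaussian predictors [see Stojanovic, Donhauser and Yang (2022)].

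A transition like ours at $m=1/2$ occurs for classes of sets under bracketing entropy conditions. See Han (2021), whose Remark 2.4 leaves a logarithmic gap in the boundary case. Sparsification does not supply brackets, so those results do not apply directly. To obtain the exact logarithm at the boundary, we construct distributions that are hard to learn at many model sizes at once.

Section 2 describes the Gibbs posterior and the criteria of performance. Section 3 explains why the prior must be changed and specifies a new one. The results are in Section 4, and the proofs are in Sections 5 and 6. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are universal except in Propositions 1 and 4 and their proofs.

**2. The Gibbs posterior and two scenarios of risk performance.** Let $\rho:\{0,1\}^2\to[0,1]$ be a loss, and let $R(\beta)=E\rho(y,A_\beta(x))$. The classification error corresponds to $\rho(y,a)=I[y\ne a]$. Any profit-and-loss matrix from data mining can be rescaled to this range. For an inverse temperature $\psi>0$ and a prior $\pi$, the Gibbs posterior is
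$$\omega(d\beta|D^n)\propto e^{-n\psi R_n(\beta)}\pi(d\beta).$$
We keep the sample risk of Jiang and Tanner (2008). Up to a term free of $\beta$, it is
$$R_n(\beta)=-\frac1{n\psi}\sum_{i=1}^n\log\left\{\Phi_ie^{-\psi\rho(y^{(i)},1)}+(1-\Phi_i)e^{-\psi\rho(y^{(i)},0)}\right\},$$
where $\Phi_i=\Phi(\beta^Tx^{(i)}/\sigma)$ and $\Phi$ is the standard normal distribution function. For $\sigma=0$ we set $\Phi_i=A_\beta(x^{(i)})$, which gives the ordinary empirical risk $R_n^0$. We write $P$ for the law of $(y,x)$, $P_n$ for the empirical measure, and $P_{\beta,D}$ and $E_{\beta,D}$ for the joint law of the data and a posterior draw and its expectation.

The following conditions will be used.

(X) $|x_j|\le1$ for $j=2,\dots,K$.

(S) Given $\tilde x$, the variable $x_1$ has a Lebesgue density bounded by $S$.

(K) $n\le K$ and $\log(8K)\le n$.

For large $n$, these follow from conditions $0'$, $0''$ and $3'$ of Jiang and Tanner (2008). Condition (K) also allows an exponentially large dimension.

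For $H\subset\Omega$, write $\inf R(H)=\inf_{b\in H}R(b)$. For the classification error, define
$$\mathcal M_{\rm II}(H)=\inf_{\hat A}\sup_P\{ER(\hat A)-\inf R(H)\}.$$
The infimum is over all data-based classifiers, including randomized and nonlinear ones. The supremum is over all $P$ satisfying (X) and (S). This corresponds to Scenario II of Jiang and Tanner (2008).

Their Scenario I assumes in addition that a best linear rule lies in $H$. We define $\mathcal M_{\rm I}(H)$ by restricting the supremum even further, to those $P$ for which some rule in $H$ is a Bayes rule. Upper bounds on $\mathcal M_{\rm II}$ and lower bounds on $\mathcal M_{\rm I}$ therefore apply to both scenarios.

**3. Variable selection with a multiscale prior.**

3.1. *An example: the normal-binary prior is too slow.* The prior of Jiang and Tanner (2008) takes $\beta_1=\pm1$ with equal probabilities. It selects the other variables independently with probability $\lambda_n$, conditional on a total model size of at most $\bar r_n$. The selected coefficients are centered normal, with covariance eigenvalues bounded away from $0$ and $\infty$. For tails of order $r^{-m}$, their tuning is
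$$\lambda_nK\asymp\bar r_n\asymp n^{1/(2m+1)}(\log n)^2.$$

Let $x_1,\tilde x,y$ be independent. Take $x_1$ uniform on $[0,1]$, $\tilde x$ uniform on the first $v=\bar r_n-1$ unit vectors, and $P(y=1)=(1+h)/2$ with $h=\sqrt{v/n}$. Then $\beta^*=(1,0,\dots,0)$ is a Bayes rule, and it lies in every sparse set considered below.

PROPOSITION 1. *Fix $m>0$, $\psi>0$ and $\alpha>1$. Let $n\le K\le n^\alpha$ and $\sigma=O(\sqrt{\log n/n})$. In this example, with the classification error and the prior just described, there is a $c>0$ such that*
$$P_{\beta,D}\left[R(\beta)-R(\beta^*)\ge cn^{-m/(2m+1)}\right]\to1.$$

The proof is in Section 6.2. The difficulty is that the prior lets all $\bar r_n$ coefficients be large at little cost, and the posterior uses them to fit noise.

3.2. *A measure of complexity.* Let $\Lambda=\{1,2,4,\dots\}\cap[1,n]$. For $r\in\Lambda$, define
$$e_r=\frac rn\log\frac{8K}r,\qquad u_r=\min\left\{1,\frac{S\,t_r(\beta)}{\sqrt r}\right\},\qquad \Delta_r=\min\{u_r,\sqrt{u_re_r}\}.$$
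Here $u_r$ bounds the probability with which $A_\beta$ disagrees with a suitable rule using $2r$ of the variables in $\tilde x$, and $e_r$ measures the richness of such rules. The complexity of $\beta$ is
$$\Delta(\beta)=\sqrt{e_1}+\sum_{r\in\Lambda}\Delta_r. \tag{1}$$
Its *effective size* $s=s(\beta)$ is the smallest $r\in\Lambda$ with $u_r\le e_r$. It exists because $e_r>1$ at the largest $r\in\Lambda$.

Under (K) we have $1/n\le e_1\le1$. The sequence $u_r$ is nonincreasing, and
$$\tfrac32e_r\le e_{2r}\le2e_r,\qquad u_{2r}\le u_r/\sqrt2\ \text{ if }u_r<1. \tag{2}$$
Consequently,
$$\Delta_r=\sqrt{u_re_r}\ge e_r\ \ (r<s),\qquad \Delta_r=u_r\ \ (r\ge s),\qquad e_s\le2\Delta(\beta). \tag{3}$$
For the last inequality, use $e_s\le2e_{s/2}\le2\Delta_{s/2}$ if $s>1$, and $e_1\le\sqrt{e_1}$ if $s=1$.

The function $t_r$ is the $\ell_1$ distance to the $r$-sparse vectors, so it is 1-Lipschitz. So is $u\mapsto\min\{u,\sqrt{ue_r}\}$. Since $\sum_{r\in\Lambda}r^{-1/2}\le4$,
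$$|\Delta(\beta)-\Delta(b)|\le4S|\tilde\beta-\tilde b|_1. \tag{4}$$

3.3. *A prior specification (multiscale).* Let $\pi_0$ have independent coordinates. Take $\beta_1=\pm1$ with equal probabilities. For $j\ge2$, let $\beta_j=0$ with probability $1-1/K$, and otherwise let $S\beta_j$ be standard Cauchy. For a constant $\kappa$, the prior is
$$\pi(d\beta)\propto e^{-n\psi\kappa\Delta(\beta)}\pi_0(d\beta). \tag{5}$$
It involves neither the data, nor a size restriction, nor any sparsity parameter.

**4. Results on risk performance.** The first result compares the posterior with every linear rule.

PROPOSITION 2 (Oracle inequality). *There are universal constants $\kappa_0\ge1$ and $C$ with the following property. Assume* (X), (S) *and* (K), *and use the prior* (5) *with $\kappa\ge\kappa_0$. For any loss $\rho$, any $\psi>0$ and any $\sigma\ge0$, put*
$$\bar R=\inf_{b\in\Omega}\left\{R(b)+12\kappa\Delta(b)+C\,\frac{s(b)\log(K+KS|\tilde b|_1)}{n\psi}\right\}+CS\sigma\sqrt{1+\psi}. \tag{6}$$
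*Then $P_{\beta,D}[R(\beta)>\bar R]\le2/n$ and $E_{\beta,D}R(\beta)\le\bar R+2/n$.*

The next result shows that $\Delta$ is the right measure of complexity, whatever the shape of the tail. For a nonincreasing sequence $\tau=(\tau_r)_{r\ge0}$ in $[0,\infty)$, let
$$H(\tau)=\{\beta\in\Omega:t_r(\beta)\le\tau_r\text{ for all }r\ge0\}.$$
Define $\Delta(\tau)$ and $s(\tau)$ as in Section 3.2, with $\tau_r$ in place of $t_r(\beta)$.

PROPOSITION 3 (Minimax risk; arbitrary tails). *There are universal constants $n_0,c,C$ such that, for $n\ge n_0$, under* (K), *and for every $S$ and $\tau$,*
$$c\min\{1,S\tau_0\}\min\{1,\Delta(\tau)\}\le\mathcal M_{\rm I}(H(\tau))\le\mathcal M_{\rm II}(H(\tau))\le C\min\{1,\Delta(\tau)\}.$$
*The Gibbs posterior with prior* (5) *and $\kappa=\kappa_0$ attains the upper bound whenever*
$$\psi\ge\frac{\log(K+KS\tau_0)}{\log(8K/s(\tau))}\qquad\text{and}\qquad S\sigma\sqrt{1+\psi}\le\sqrt{e_1}.$$

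In particular, the two sides match up to a universal factor as soon as the permitted $\ell_1$ norm $\tau_0$ is at least $1/S$.

We now list the sparse sets of Jiang and Tanner (2008). For positive constants $L,L',q$, the first two are
$$H^{(m)}=\{t_0\le L,\ t_r\le r^{-m}\text{ for }r\ge q\},\qquad H_E=\{t_0\le L,\ t_r\le e^{-L'r}\text{ for }r\ge q\}.$$
We add the $\ell_1$ ball $H^{(0)}=\{t_0\le L\}$. The other four depend on a sequence $\delta_n\to0$ with $v_n=n\delta_n^2/(\log n)^2\to\infty$:
$$\begin{aligned}
H_b&=\{|\tilde\beta|_0\le v_n,\ |\tilde\beta|_\infty\le L\},\\
H_1&=\{\textstyle\sum_{j\le v_n}\tilde\beta_{(j)}^2\le L^2v_n\log n,\ t_{\lfloor v_n\rfloor}\le L'\sqrt{v_n/n}\},\\
H_2&=\{|\tilde\beta|_\infty\le L\sqrt{\log n},\ t_{\lfloor v_n\rfloor}\le L'\sqrt{v_n/n}\},\\
H_3&=\{t_0\le L,\ t_{\lfloor v_n\rfloor}\le L'\sqrt{v_n/n}\}.
\end{aligned}$$

PROPOSITION 4 (Exact rates). *Fix $S$, $\psi>0$ and $\kappa\ge\kappa_0$. Let $K\ge n$, $\ell=(\log K)/n\to0$ and $\sigma=O(\sqrt\ell)$. In each case below, the Gibbs posterior with prior* (5) *satisfies*
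$$R(\beta)-\inf R(H)\le C\varepsilon_n$$
*for all large $n$, both with $P_{\beta,D}$-probability at least $1-2/n$ and in expectation. This holds uniformly over losses $\rho$ and over $P$ satisfying* (X) *and* (S). *Moreover, $\mathcal M_{\rm I}(H)\asymp\mathcal M_{\rm II}(H)\asymp\varepsilon_n$.*

(i) *(Exponentially sparse.) For $H=H_E$, $\varepsilon_n=\sqrt\ell$.*

(ii) *(Polynomially sparse.) For $H=H^{(m)}$,*
$$\varepsilon_n=\begin{cases}\sqrt\ell,&m>1/2,\\ \sqrt\ell\,\log(1/\ell),&m=1/2,\\ \ell^{(2m+1)/(2m+3)},&0\le m<1/2.\end{cases}$$

(iii) *(Other sparse cases.) Suppose also that $K\le n^\alpha$ for a constant $\alpha$. For $H=H_b,H_1,H_2$, $\varepsilon_n=\sqrt{v_n\log(K/v_n)/n}$. For $H=H_3$, $\varepsilon_n=\min\{\delta_n^{1/2}n^{-1/4},\ell^{1/3}\}$.*

The earlier rates were $n^{-1/2+\xi}$ in (i), $n^{-m/(2m+1)+\xi}$ in (ii) and $\delta_n$ in (iii), each with its own tuning of the prior. The rate for $H_b$ agrees with the known rate for exact sparsity. Part (ii) shows that any tail with $m>1/2$ costs no more, in order, than selecting a single variable.

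REMARK 1. The prior uses a density bound $S$. If none is known, draw one $\beta$ from the posterior based on half of the data for each trial value of $S$ in $\Lambda$, and keep the draw with the smallest empirical risk on the other half. By Hoeffding's inequality, the selection adds $O(\sqrt{\log\log n/n})=o(\sqrt\ell)$ to the expected risk. The expected rates in Proposition 4 are therefore unchanged.

REMARK 2. Jiang and Tanner (2008) also assume $|x_1|\le1$, which forces $S\ge1/2$. Our lower bounds use $|x_1|\le1/(2S)$, so they remain valid under that assumption.

**5. Proof of the oracle inequality.** Assume (X), (S) and (K). The proof rests on the following lemma, which uses two preparatory results from Section 5.1.

LEMMA 1. *On the event $\mathcal E$ of Lemma 3, which has probability at least $1-1/n$, every $\beta\in\Omega$ satisfies*
$$|R_n^0(\beta)-R(\beta)|\le C\Delta(\beta),\qquad |R_n(\beta)-R_n^0(\beta)|\le C\{S\sigma\sqrt{1+\psi}+e_{s(\beta)}\}.$$

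PROOF. Fix data in $\mathcal E$ and $\beta\in\Omega$. All three risks lie in $[0,1]$, so by (3) we may assume $e_s<1$. Put $\epsilon=e_s/S$. Since $u_s\le e_s<1$, we have $t_s/\sqrt s\le\epsilon$. Let $b$ be the random vector of Lemma 2 at size $s$, so that $E_b(x^Tb-x^T\beta)^2\le\epsilon^2$.

*Step 1: observations near the boundary.* For each $x$, Chebyshev's inequality gives $|x^Tb-x^T\beta|<2\epsilon$ with probability at least $3/4$. Hence, for $z\ge0$,
$$P_n(|x^T\beta|\le z)\le\tfrac43E_bP_n(-z-2\epsilon<x^Tb\le z+2\epsilon)\le C(Sz+e_s).$$
The last step uses Lemma 3, because the slab belongs to $\mathcal B_s$ and has probability at most $2S(z+2\epsilon)$. It follows that, for $a>0$,
$$P_n\min\left\{1,\frac{a^2}{(x^T\beta)^2}\right\}\le\int_0^1P_n\left(|x^T\beta|\le\frac a{\sqrt w}\right)dw\le C(Sa+e_s). \tag{7}$$

*Step 2: a chain of sparse rules.* By Chebyshev's inequality again, $A_b(x)\ne A_\beta(x)$ with probability at most $\min\{1,\epsilon^2/(x^T\beta)^2\}$. By (7) and Lemma 2, some realization $b^{(s)}$ therefore satisfies
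$$(P_n+P)(A_{b^{(s)}}\ne A_\beta)\le Ce_s.$$
For each $r<s$ in $\Lambda$, use Lemma 2 at size $r$ to choose $b^{(r)}$ with $P(A_{b^{(r)}}\ne A_\beta)\le u_r$.

Write $\nu(b)=R_n^0(b)-R(b)$. For $r<s$, the rules $b^{(r)}$ and $b^{(2r)}$ disagree with probability at most $Cu_r$. When $2r=s$, this uses $e_s\le2e_r<2u_r$. The difference of their losses is a combination, with coefficients in $[-1,1]$, of the indicators of four sets in $\mathcal B_{2r}$. Each of these sets lies in the region of disagreement. Lemma 3, (2) and (3) give
$$|\nu(b^{(2r)})-\nu(b^{(r)})|\le C(\sqrt{u_re_{2r}}+e_{2r})\le C\Delta_r.$$
Lemma 3 also gives $|\nu(b^{(1)})|\le C\sqrt{e_1}$, and the choice of $b^{(s)}$ gives $|\nu(\beta)-\nu(b^{(s)})|\le Ce_s$. Adding these bounds and using (3) proves the first assertion.

*Step 3: smoothing.* Let $\sigma>0$. For one observation, put $w=(x^T\beta)^2/(2\sigma^2)$ and $p=\Phi(-|x^T\beta|/\sigma)\le e^{-w}$. Its smoothed and unsmoothed losses differ by $\psi^{-1}\log(1-p+pe^{\psi d})$ for some $|d|\le1$. This quantity lies in $[-1,1]$. It is at least $-p$ by Jensen's inequality, and at most $p(e^\psi-1)/\psi\le pe^\psi$. Its absolute value is thus at most
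$$\min\{1,e^{\psi-w}\}\le\min\{1,(1+\psi)/w\}.$$
Now apply (7) with $a=\sigma\sqrt{2(1+\psi)}$. □

PROOF OF PROPOSITION 2. By Lemma 1 and (3), there is a universal $\kappa_0\ge1$ such that, on $\mathcal E$,
$$|R_n-R|\le\kappa_0\Delta+\zeta\ \text{ throughout }\Omega,\qquad \zeta=CS\sigma\sqrt{1+\psi}. \tag{8}$$
Fix $b\in\Omega$ and let $s=s(b)$. Lemma 2 at size $s$ provides a nonrandom $b'$ with
$$|\tilde b'|_0\le2s,\qquad |\tilde b'|_1=|\tilde b|_1,\qquad \Delta(b')\le\Delta(b),\qquad R(b')\le R(b)+u_s\le R(b)+\Delta(b).$$

Let $U$ consist of the $\beta$ that have the same first coordinate and the same support as $b'$, and satisfy $S|\beta_j-b_j'|\le1/(2n^2)$ for all $j$. On $U$ we have $S|\beta-b'|_1\le1/n\le\Delta(b)$. By (4), and by (10) below,
$$R(\beta)\le R(b)+2\Delta(b),\qquad\Delta(\beta)\le5\Delta(b)\qquad(\beta\in U).$$
Since $(1-1/K)^{K-1}\ge e^{-1}$, the form of the Cauchy density gives
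$$\pi_0(U)\ge(2e)^{-1}\{7Kn^2(1+S|\tilde b|_1)^2\}^{-2s}. \tag{9}$$

The posterior is proportional to $e^{-n\psi(R_n+\kappa\Delta)}\pi_0$. By (8), on $\mathcal E$ we have $R_n+\kappa\Delta\ge R-\zeta$ everywhere, and $R_n+\kappa\Delta\le R(b)+12\kappa\Delta(b)+\zeta$ on $U$. Therefore
$$\omega\left(R(\beta)>R(b)+12\kappa\Delta(b)+2\zeta+z\,\middle|\,D^n\right)\le e^{-n\psi z}/\pi_0(U).$$
By (9) and $n\le K$, the right side is at most $1/n$ when $z=Cs\log(K+KS|\tilde b|_1)/(n\psi)$. Add the probability of $\mathcal E^c$, and let $b$ run through a minimizing sequence for (6). This proves the probability bound. The bound in expectation follows because $0\le R\le1$. □

5.1. *Supplementary results on sparse rules.* The first result is Maurey's argument, applied to the small coefficients.

LEMMA 2. *For $\beta\in\Omega$ and $r\in\Lambda$, there is a random $b\in\Omega$, taking finitely many values, such that always*
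$$b_1=\beta_1,\qquad|\tilde b|_0\le2r,\qquad|\tilde b|_1=|\tilde\beta|_1,\qquad\Delta(b)\le\Delta(\beta).$$
*Moreover, $E_b(x^Tb-x^T\beta)^2\le t_r(\beta)^2/r$ whenever $|\tilde x|_\infty\le1$, and $E_bP(A_b\ne A_\beta)\le u_r$.*

PROOF. If $t_r=t_r(\beta)=0$, take $b=\beta$. Otherwise keep $\beta_1$ and the $r$ largest coordinates of $\tilde\beta$, and set the others to zero. Draw $r$ indices independently from these other coordinates, with probabilities $|\beta_j|/t_r$. Each time $j$ is drawn, add $\operatorname{sign}(\beta_j)t_r/r$ to $b_j$.

Then $E_bb=\beta$, and the random part of $x^Tb$ is a sum of $r$ independent terms bounded by $t_r/r$. This gives the variance bound. The $\ell_1$ mass of the sampled part is preserved, so $t_k(b)\le t_k(\beta)$ for $k\le r$, while $t_k(b)=0$ for $k\ge2r$. Hence $\Delta(b)\le\Delta(\beta)$.

Finally, for any two rules with the same first coordinate, conditioning on $\tilde x$ and using (S) and (X) gives
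$$P(A_b\ne A_\beta)\le S\,E|x^Tb-x^T\beta|\le S|b-\beta|_1. \tag{10}$$
The first inequality in (10) and the variance bound prove the last assertion. □

Let $\mathcal B_r$ be the class of sets $\{(y,x):y\in Y,\ x^Tb>a,\ x^Tb'\le a'\}$, where $Y\subset\{0,1\}$, $a,a'\in[-\infty,\infty]$, and $b,b'\in\Omega$ satisfy $|\tilde b|_0,|\tilde b'|_0\le2r$.

LEMMA 3. *On an event $\mathcal E$ of probability at least $1-1/n$,*
$$|P_n(B)-P(B)|\le C\{\sqrt{e_rP(B)}+e_r\}\qquad\text{for all }r\in\Lambda,\ B\in\mathcal B_r.$$

PROOF. We use the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. If a class has at most $N$ traces on any $2n$ points, then with probability at least $1-2\delta$ all its members satisfy
$$|P_n(B)-P(B)|\le2\sqrt{\max\{P(B),P_n(B)\}\log(4N/\delta)/n}.$$

There are at most $(eK/r)^{4r}$ supports of size at most $2r$. For each support, the affine halfspaces have VC dimension at most $2r+2\le4r$. By Sauer's lemma they have at most $(eK/r)^{4r}$ traces on $2n\le4K$ points. So for $\mathcal B_r$ we can take $N=4(eK/r)^{16r}$. With $\delta=1/(2n^2)$, this gives $\log(4N/\delta)\le18ne_r$. Take a union bound over $r\in\Lambda$ and solve the quadratic inequality. □

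**6. Proofs of the minimax results.** The lower bounds come from the next lemma, which is proved in Section 6.1.

LEMMA 4. *There are universal constants $M_0\ge32$ and $c>0$ with the following property. Let $M\ge M_0$ be an integer, and let $\mathcal R$ be a finite nonempty subset of $\{1,2,4,\dots\}$ with*
$$M\sum_{r\in\mathcal R}r\le K-1,\qquad\max\mathcal R\le\sqrt M\min\mathcal R.$$
*Let $a_r\in(0,1]$ be such that $\sqrt r\,a_r$ is nonincreasing on $\mathcal R$. Suppose that $H$ contains every $\beta$ with $\beta_1=1$ for which the nonzero entries of $\tilde\beta$ form disjoint blocks, one for each $r\in\mathcal R$, consisting of $r$ entries equal to $a_r/(20S\sqrt r)$. Then*
$$\mathcal M_{\rm I}(H)\ge c\sum_{r\in\mathcal R}\min\left\{a_r,\sqrt{a_r\,r\log M/n}\right\}.$$

PROOF OF PROPOSITION 3. Every $b\in H(\tau)$ has $\Delta(b)\le\Delta(\tau)$ and $s(b)\le s(\tau)$. Under the stated conditions on $\psi$ and $\sigma$, the last two terms in (6) total at most $C(e_{s(\tau)}+\sqrt{e_1})\le C\Delta(\tau)$. This proves the upper bound.

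For the lower bound, let $u_r,\Delta_r,s$ refer to $\tau$. Write $\mathcal M=\mathcal M_{\rm I}(H(\tau))$, and take $n_0=2M_0$.

*Step 1: one size.* Lemma 4 with $\mathcal R=\{1\}$, $a_1=\min\{1,S\tau_0\}$ and $M=\lfloor K/2\rfloor$ gives
$$\mathcal M\ge c\min\{1,S\tau_0\}\sqrt{e_1}.$$
Next let $r\in\Lambda$ with $u_r>0$. If $K/r\ge2M_0$, take $\mathcal R=\{r\}$, $a_r=u_r$ and $M=\lfloor K/(2r)\rfloor$. The vectors $\tilde\beta$ in Lemma 4 have $r$ nonzero entries and $\ell_1$ norm at most $\tau_r$, so the rules lie in $H(\tau)$. Since $\log(8K/r)\le2\log M$, we get $\mathcal M\ge c\Delta_r$.

If $K/r<2M_0$, use instead the largest $r'\in\Lambda$ with $K/r'\ge2M_0$. It satisfies $r/(4M_0)\le r'<r$, so $\Delta_{r'}\ge c\Delta_r$. Thus
$$\mathcal M\ge c\bar\Delta,\qquad\text{where }\bar\Delta=\max_{r\in\Lambda}\Delta_r.$$
If $\bar\Delta=1$ we are done. Otherwise it remains to prove $\sum_r\Delta_r\le C\mathcal M$.

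*Step 2: sizes controlled by the largest term.* Put $\Gamma=K/s\ge1$. Each of the following three groups contributes at most $C\bar\Delta$ to the sum.

- Sizes with $u_r=1$. Here $\Delta_r=\sqrt{e_r}$, which increases geometrically by (2).
- Sizes $r\ge s$ with $u_r<1$. Here $\Delta_r=u_r$, which decreases geometrically.
- Sizes $r<s$ with $r\le s/\Gamma^2$. By (2), and since $e_s\ge s/n\ge1/\Gamma$, we have $e_r\le(r/s)^{1/2}e_s\le e_s^2$. So these sizes contribute at most $\sum\sqrt{e_r}\le Ce_s\le C\Delta_{s/2}$.

The single size $r=1$ also contributes at most $\bar\Delta$. We are left with
$$\mathcal W=\{r\in\Lambda:r\ge2,\ s/\Gamma^2<r<s,\ u_r<1\}.$$
If $\Gamma<M_0$, this set has boundedly many elements and Step 1 suffices. So assume that $\Gamma\ge M_0$ and $\mathcal W\neq\emptyset$.

*Step 3: many sizes.* Cut $(s/\Gamma^2,s)$ into eight intervals with endpoint ratio $\Gamma^{1/4}$. Let $\mathcal W'$ be the part of $\mathcal W$ in an interval that carries at least one eighth of $\sum_{\mathcal W}\Delta_r$. On $\mathcal W'$ we have $\tau_r>0$ and
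$$\Delta_r=\sqrt{S\tau_r}\,(e_r/\sqrt r)^{1/2}.$$
The last factor increases geometrically, because $3/2>\sqrt2$. Group the elements of $\mathcal W'$ by the value of $\lfloor\log_2\tau_r\rfloor$, and let $\mathcal W''$ consist of the largest element of each group. Then
$$\sum_{r\in\mathcal W}\Delta_r\le C\sum_{r\in\mathcal W''}\Delta_r,\qquad\sum_{r\in\mathcal W'',\,r>k}\tau_r\le3\tau_k\quad(k\ge0). \tag{11}$$

Apply Lemma 4 with $\mathcal R=\{r/2:r\in\mathcal W''\}$, $a_{r/2}=u_r$ and $M=\lfloor\Gamma\rfloor$. The block sizes total at most $s/2$, and $Ms/2\le K-1$. Their ratios are at most $\Gamma^{1/4}\le\sqrt M$. Also $\sqrt{r/2}\,u_r=S\tau_r/\sqrt2$ is nonincreasing.

The block belonging to $r\in\mathcal W''$ has $\ell_1$ norm at most $\tau_r/20$. For any $k\ge0$, the blocks with $r\le k$ hold at most $k$ entries in all. By (11), the other blocks have total norm at most $\tau_k$. So the required rules lie in $H(\tau)$.

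Finally, $\log(8K/r)\le\log(8\Gamma^3)\le4\log M$ on $\mathcal W$. Lemma 4 gives $\mathcal M\ge c\sum_{\mathcal W''}\Delta_r$, and (11) completes the proof. □

PROOF OF PROPOSITION 4. The smoothing term in (6) is $O(\sqrt\ell)$, and $\Delta\ge\sqrt{e_1}\asymp\sqrt\ell$.

The sets $H_E$, $H^{(m)}$ and $H_3$ have the form $H(\tau)$ with $\tau_0=L$. For them $u_r=O(r^{-1/2})$ and $e_r\ge r/n$, so $s=O(n^{2/3})$. Hence $e_r\asymp r\ell$ for $r\le s$, and the third term in (6) is $O(e_s)=O(\Delta(\tau))$. By Propositions 2 and 3, it suffices to show $\Delta(\tau)\asymp\varepsilon_n$.

For $H_E$, we have $\sum\Delta_r\le\sqrt{e_1}\sum\sqrt{ru_r}=O(\sqrt\ell)$. This proves (i).

For $H^{(m)}$, put $\mu=m+1/2$. Then $u_r\asymp r^{-\mu}$ and $s\asymp\ell^{-1/(1+\mu)}$, so
$$\Delta(\tau)\asymp\sqrt\ell\sum_{r\in\Lambda,\,r<s}r^{(1-\mu)/2}+s^{-\mu}.$$
The sum has order $1$, $\log s$ or $s^{(1-\mu)/2}$ according as $\mu>1$, $\mu=1$ or $\mu<1$. This proves (ii).

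In (iii), the sizes $r\ge\lfloor v_n\rfloor$ have $u_r\le SL'\sqrt{v_n/(nr)}$ and contribute $O(n^{-1/2})$ in total. For $H_3$, the smaller sizes have $\Delta_r\asymp\min\{r^{-1/2},r^{1/4}\sqrt\ell\}$. Summing gives $\Delta(\tau)\asymp\min\{v_n^{1/4}\sqrt\ell,\ell^{1/3}\}$, and $v_n^{1/4}\sqrt\ell\asymp\delta_n^{1/2}n^{-1/4}$.

For large $n$ we have $H_b\subset H_2\subset H_1\subset H(\tau)$, where $\tau_r=Cn$ for $r<\lfloor v_n\rfloor$ and $\tau_r=L'\sqrt{v_n/n}$ otherwise. Using $\Delta_r\le\sqrt{e_r}$ for the smaller sizes gives $\Delta(\tau)=O(\varepsilon_n)$. Here $s=O(\max\{v_n,\sqrt n\})$. If $v_n\le\sqrt n$, the third term in (6) is $O(e_s)$ as before. Otherwise it is $O(v_n\log n/n)=O(\delta_n\sqrt{v_n/n})=O(\varepsilon_n)$.

For the matching lower bound, apply Lemma 4 to $H_b$ with a single size $r\in\Lambda\cap(v_n/2,v_n]$, with $a_r=1$ and $M=\lfloor K/(2r)\rfloor\to\infty$. □

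6.1. *A family of distributions that is hard at many sizes.* We prove Lemma 4. The regression function will be a weighted sum of martingale differences of the target rule. The differences are orthogonal, which separates the sizes. The weights are nondecreasing, which makes the target a Bayes rule.

*Step 1: construction.* Let $x_1$ be uniform on $[-1/(2S),1/(2S)]$, and let $x_2,\dots,x_K$ be uniform signs, all independent. Inner products and norms are those of $L_2$ under this law.

For each $r\in\mathcal R$, reserve $r$ groups of $M$ coordinates of $\tilde x$, all groups being disjoint. Call these the coordinates of level $r$. Let $\theta_r$ consist of one coordinate from each group of level $r$, and let $\theta=(\theta_r)_{r\in\mathcal R}$. Put
$$T_r=\frac{a_r}{20S\sqrt r}\sum_{j\in\theta_r}x_j,\qquad T=\sum_rT_r,\qquad g_\theta=2I[x_1+T>0]-1.$$
Thus $g_\theta$ is the $\pm1$ version of a rule in $H$. All sums over levels run through $\mathcal R$. Since $a_k\le a_r\sqrt{r/k}$ for $k\ge r$,
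$$\sum_{k\ge r}a_k\le4a_r,\qquad\sum_{k\ge r}a_k^2\le2a_r^2. \tag{12}$$

Let $\mathcal F_r$ be generated by $x_1$ and all coordinates of levels below $r$. This filtration does not depend on $\theta$. For a constant $\eta\in(0,1/2]$ to be chosen, define
$$G_r^\theta=E[g_\theta|\mathcal F_{2r}]-E[g_\theta|\mathcal F_r],\qquad w_r=\eta\min\left\{1,\sqrt{\frac{r\log M}{na_r}}\right\},\qquad f_\theta=\sum_rw_rG_r^\theta.$$
The weights are nondecreasing, so $w_r=\sum_{k\le r}d_k$ with all $d_k\ge0$. Summation by parts gives
$$f_\theta=\sum_rd_r\,(g_\theta-E[g_\theta|\mathcal F_r]). \tag{13}$$
Hence $0\le f_\theta g_\theta\le2\eta\le1$. So $P_\theta(y=1|x)=(1+f_\theta(x))/2$ defines a distribution satisfying (X) and (S), and $g_\theta$ is a Bayes rule for it. A $\pm1$ classifier $\hat g$ has excess risk $\frac12\langle f_\theta,g_\theta-\hat g\rangle$.

*Step 2: the gain of the Bayes rule.* Let $V_r=\|g_\theta-E[g_\theta|\mathcal F_r]\|^2$. We claim that
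$$a_r/20\le V_r\le a_r. \tag{14}$$
Resample the coordinates of levels $k\ge r$ to obtain $T'$ and $g'$, and let $Z=T-T'$. Then $V_r=2\Pr(g_\theta\ne g')$. By (12),
$$\frac{a_r}{10\sqrt2\,S}\le(EZ^2)^{1/2}\le\frac{a_r}{10S}.$$
Given $T$ and $T'$, the probability that $g_\theta\ne g'$ is at most $S|Z|$. This proves the upper bound in (14).

That conditional probability equals $S|Z|$ if $|T|,|T'|\le1/(2S)$. By Chebyshev's inequality and (12), this condition fails with probability at most $1/25$. As $Z$ is a weighted sum of independent signs, $EZ^4\le3(EZ^2)^2$, so Hölder's inequality gives $E|Z|\ge(EZ^2/3)^{1/2}$. By the Cauchy–Schwarz inequality,
$$V_r\ge2S(EZ^2)^{1/2}\left(\frac1{\sqrt3}-\frac15\right)\ge\frac{a_r}{20}.$$
This proves (14). Combining (12)–(14),
$$\langle f_\theta,g_\theta\rangle=\sum_rd_rV_r\ge\frac1{80}\sum_rd_r\sum_{k\ge r}a_k=\frac1{80}\sum_rw_ra_r. \tag{15}$$

*Step 3: overlaps.* For two parameters $\theta,\theta'$, let $N_r=|\theta_r\cap\theta_r'|$. Then
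$$\langle G_r^\theta,G_k^{\theta'}\rangle=0\quad(k\ne r),\qquad\langle G_r^\theta,G_r^{\theta'}\rangle\le a_rN_r/r. \tag{16}$$
The first statement holds because the filtration is common to all parameters.

For the second we use the orthogonal expansion of a symmetric statistic, as in Efron and Stein (1981). Put $X_r^\theta=x_1+\sum_{k<r}T_k$. Given $\mathcal F_r$, the function $G_r^\theta$ is centered and symmetric in the signs indexed by $\theta_r$. Therefore
$$G_r^\theta=\sum_{\emptyset\ne J\subset\theta_r}\phi_{|J|}(X_r^\theta)\prod_{j\in J}x_j,$$
where the numbers $\gamma_i=E\phi_i(X_r^\theta)^2$ do not depend on $\theta$. By orthogonality and the Cauchy–Schwarz inequality,
$$\langle G_r^\theta,G_r^{\theta'}\rangle\le\sum_{i\ge1}\binom{N_r}i\gamma_i\le\frac{N_r}r\sum_{i\ge1}\binom ri\gamma_i=\frac{N_r}r\|G_r^\theta\|^2\le\frac{N_r}rV_r.$$
Now (14) gives (16).

*Step 4: information about one level.* Give $\theta$ the uniform distribution and fix $r\in\mathcal R$. Let $Q$ be the law of the sample when the labels are fair coins independent of $x$. Let $\bar P$ be its law given $\theta_{\le r}$, with the higher levels averaged out.

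Let $\theta,\theta'$ share the levels up to $r$ and be independent at the higher levels. By Jensen's inequality and (16),
$$KL(\bar P,Q)\le\log E_Q\left(\frac{d\bar P}{dQ}\right)^2=\log E(1+\langle f_\theta,f_{\theta'}\rangle)^n\le\log E\,M^{\eta^2\sum_kN_k}.$$
Here $N_k=k$ for $k\le r$, and the other $N_k$ are independent $\mathrm{Bin}(k,1/M)$ variables. We have $\sum_{k\le r}k\le2r$, $\sum_{k>r}k\le2r\sqrt M$ and $\eta^2\le1/4$. So
$$KL(\bar P,Q)\le2\eta^2r\log M+\sum_{k>r}kM^{\eta^2-1}\le2\eta^2r\log M+2rM^{-1/4}.$$
The right side bounds the mutual information $\mathcal I(\theta_{\le r};D^n)$. By the chain rule and the independence of the levels, it also bounds $\mathcal I(\theta_r;W)$, where $W=(D^n,\theta_{<r})$.

From now on, let $\theta'$ instead be a conditionally independent copy of $\theta$ given $W$. By data processing, $\mathcal I(\theta_r;\theta_r')\le\mathcal I(\theta_r;W)$. Under the product of the marginal laws of $\theta_r$ and $\theta_r'$, the overlap $N_r$ is $\mathrm{Bin}(r,1/M)$. The variational inequality for relative entropy therefore gives
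$$\tfrac12(\log M)EN_r\le\mathcal I(\theta_r;W)+r\log(1+M^{-1/2}).$$
Hence $EN_r/r\le4\eta^2+6M^{-1/4}$. Choose $\eta$ and $M_0$ so that this is at most $800^{-2}$. By (16), the posterior mean function $\bar G_r=E[G_r^\theta|W]$ satisfies
$$E\|\bar G_r\|^2=E\langle G_r^\theta,G_r^{\theta'}\rangle\le a_r/800^2. \tag{17}$$

*Step 5: the gain of an estimated rule.* Let $\hat g$ be any data-based classifier. After averaging over its randomization, it is a function of $(D^n,x)$ with values in $[-1,1]$.

The strip $B=\{x:|X_r^\theta|\le8a_r/S\}$ is determined by $W$. Since $X_r^\theta$ has density at most $S$, the strip has probability at most $16a_r$. By (17),
$$E\langle G_r^\theta,\hat gI_B\rangle=E\langle\bar G_r,\hat gI_B\rangle\le a_r/200.$$
To handle the complement, fix $\theta$. Jensen's and Chebyshev's inequalities and (12) give
$$E\left[|G_r^\theta|\,\middle|\,\mathcal F_r\right]\le2E\left[|g_\theta-\operatorname{sign}X_r^\theta|\,\middle|\,\mathcal F_r\right]\le\frac{4\operatorname{Var}(\sum_{k\ge r}T_k)}{(X_r^\theta)^2}\le\frac{a_r^2}{50S^2(X_r^\theta)^2}.$$
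Integrating over $B^c$ with the density bound yields at most $a_r/200$. Summing over the levels,
$$E\langle f_\theta,\hat g\rangle\le\frac1{100}\sum_rw_ra_r.$$
Together with (15), this shows that the excess risk, averaged over $\theta$, is at least
$$\frac1{800}\sum_rw_ra_r=\frac\eta{800}\sum_r\min\left\{a_r,\sqrt{a_r\,r\log M/n}\right\}.\qquad\square$$

6.2. *Proof for the example.* We prove Proposition 1. Let $\xi_j$ be the sum of $2y^{(i)}-1$ over the observations for which $\tilde x$ is the $j$th unit vector, and put
$$\Xi=\frac1n\sum_{j\le v}\max\{-\xi_j,0\}.$$
Since $n/v\to\infty$, the central limit theorem shows that $\xi_j/\sqrt{n/v}$ converges in law to $N(1,1)$. Hence $E\Xi\ge ch$. Changing one observation changes $\Xi$ by at most $2/n$, so $\operatorname{Var}\Xi=O(1/n)=o(h^2)$ by the Efron–Stein inequality. Thus, for some $c_1>0$, the event $\mathcal E\cap\{\Xi\ge2c_1h\}$ has probability tending to one. We work on this event.

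Consider the rules with $\beta_1=1$ that select exactly the first $v$ coordinates of $\tilde x$, with $\tilde\beta_j\in[-2,-1]$ if $\xi_j<0$ and $\tilde\beta_j\in[1,2]$ otherwise. They satisfy $R_n^0(\beta)=R_n^0(\beta^*)-\Xi$. Their prior mass is at least $\frac12\lambda_n^v(1-\lambda_n)^Ke^{-Cv}\ge e^{-Cv\log n}$.

Take $r\in\Lambda\cap[v,2v)$. Every rule in the support of the prior has $s(\beta)\le r$, and $e_r=O(h^2\log n)=o(h)$. By Lemma 1, $|R_n-R_n^0|=o(h)$ uniformly on that support. Since $v\log n=o(nh)$,
$$\omega\left(R_n^0(\beta)>R_n^0(\beta^*)-c_1h\,\middle|\,D^n\right)\le\exp\{-n\psi h(c_1-o(1))+Cv\log n\}\to0.$$

For any remaining rule in the support, put $p=P(A_\beta=0)$, so that $R(\beta)-R(\beta^*)=hp\ge0$. Lemma 3 gives
$$c_1h\le(P-P_n)\{(2y-1)I[A_\beta=0]\}\le C(\sqrt{e_rp}+e_r).$$
Hence $p\ge c/\log n$, and $hp\ge ch/\log n\asymp n^{-m/(2m+1)}$. □

**7. Discussion.** Under the conditions of Jiang and Tanner (2008), the difficulty of competing with a set of approximately sparse rules is described by the sum (1). Each doubling of the model size contributes one term. For polynomial tails, the smallest sizes dominate when $m>1/2$, and the sizes near $s$ dominate when $m<1/2$. At $m=1/2$ all sizes up to $s$ contribute equally. Lemma 4 shows that their contributions must then be added, even when the Bayes rule is linear and belongs to the sparse set.

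The results concern statistical performance only. The factor $e^{-n\psi\kappa\Delta(\beta)}$ can be evaluated after sorting the coefficients, so a Metropolis algorithm can be used. However, the conjugate updates of the normal-binary prior are lost, and we make no claim about mixing time. The constants, including $\kappa_0$, have not been optimized. The upper bounds hold for any bounded loss matrix, while the lower bounds are proved for the classification error.
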